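# Zeroth-Order Feedback Optimization with Coupled Constraints: The Price of Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many queries and communication steps $n$ agents need to satisfy smooth convex constraints $\sum_i g_{ij}(x^i)\le 0$ when each agent observes only values of its own terms. Violation is measured in an $\ell_p$ norm, and $\Lambda$ denotes the same norm of the constraints' curvatures. The governing quantity is
$$\Psi=\min\Big\{\Lambda/\epsilon,\ \sqrt{\min\{p,\ln n\}\,\Lambda/\epsilon}\Big\}.$$
Suppose that $n$ and $\Lambda/\epsilon$ exceed absolute constants, the local dimension satisfies $k\ge(\Lambda/\epsilon)^6\ln n$, and $n\ge\ln^4k$. We prove that deterministic algorithms then need $\Omega(k\Psi)$ queries per agent. Randomized algorithms making at most $k^{10}$ queries need $\Omega(\bar b\Psi)$ communication steps on every connected graph, where $\bar b$ is its root-mean-square distance. We also give a deterministic algorithm, with unrestricted messages and computation, that solves feasibility problems with $O(k\Psi)$ queries and $O(D\Psi)$ communication steps on a graph of diameter $D$. For worst-constraint violation, many agents therefore cost a factor $\sqrt{\ln n}$, and acceleration becomes impossible once $\ln n\ge\Lambda/\epsilon$.

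## 1 Introduction

Agents in a networked system often share budgets and safety limits whose dependence on the actions can be measured but is not known in closed form. The resulting problems have coupled constraints and zeroth-order feedback. A basic question is how the effort required from each agent grows with the accuracy and with the size of the system.

Coupled and functional constraints are commonly handled by primal-dual methods [3, 4]. Fewer oracle calls suffice if one linearizes the constraints and solves the resulting subproblem. This yields conditional-gradient methods with an affine-invariant $O(1/T)$ rate [6, 7], and accelerated methods with an $O(1/T^2)$ rate that depends on Euclidean distances in the joint action space [5–8]. The two guarantees scale very differently. Suppose each of $n$ agents acts in a unit ball and has one 1-smooth constraint, and the agents are coupled by affine constraints. To bring every violation below $\epsilon$, these bounds give $O(1/\epsilon)$ and $O(\sqrt{n/\epsilon})$ linearizations, respectively. The classical lower bound is only $\Omega(1/\sqrt\epsilon)$.

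The lower bounds we are aware of do not close this gap. Guzmán and Nemirovski [9] ruled out acceleration on high-dimensional cubes, up to a logarithm, using nonseparable functions. The work [10] treats affine coupled constraints in terms of condition numbers. For exact function values and one decision maker in dimension $k$, the bound $\Omega(k/\sqrt\epsilon)$ was recently proved at moderate accuracy, for deterministic algorithms in [11] and for randomized ones in [12].

Our setting is that of Duan and Tang [1], who added separable coupled constraints to the feedback model of [2]. Their algorithm uses
$$O\Big(\frac d{\epsilon^2}\max\Big\{\bar b+\bar{\mathfrak b},\ \frac n{1-\rho}\Big\}\Big)$$
queries per agent and as many communication steps. Here $d$ is the total dimension, $\bar b$ and $\bar{\mathfrak b}$ are averaged graph distances, and $1-\rho$ is a spectral gap. We ask how far these counts can be reduced by any algorithm.

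### 1.1 Our Contributions

Our main result is the lower bound of Theorem 1, which holds for large local dimension and sufficiently many agents (Assumption 3). In the example above it gives $\Omega(\min\{1/\epsilon,\sqrt{\ln n/\epsilon}\})$ linearizations, even for randomized algorithms. It gains a factor $k$ for deterministic value queries. It gains a factor $\bar b$ for communication steps under a polynomial query budget. The new idea is a chain whose errors all accumulate in the same constraints, although each agent's feasible action occupies only a small part of the chain.

Theorem 2 gives a matching algorithm. In the example, it improves $\sqrt{n/\epsilon}$ linearizations to $\sqrt{\ln n/\epsilon}$ for the worst violation, and to $n^{1/4}/\sqrt\epsilon$ for the Euclidean violation used in [1]. Its query count does not depend on the network, and the constraints are charged the local dimension rather than $d$. It uses much longer messages and more computation than the method of [1].

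## 2 Problem Formulation

There are $n\ge3$ agents on a connected undirected graph with distances $b_{ij}$ and diameter $D$. Let $\bar b=(n^{-2}\sum_{i,j}b_{ij}^2)^{1/2}$. Agent $i$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ with $\bar R_i=\max_{x\in\mathcal X_i}\|x\|>0$. Unmarked norms are Euclidean. Put
$$\mathcal X=\prod_i\mathcal X_i,\qquad \bar R^2=\sum_i\bar R_i^2,\qquad d=\sum_id_i,\qquad k=\max_id_i.$$
The problem is
$$\min_{x\in\mathcal X}\ f_0(x)=\frac1n\sum_{i=1}^nf_i(x)\quad\text{subject to}\quad G(x)=\sum_{i=1}^ng_i(x^i)\le0, \tag{1}$$
where $g_i=(g_{i1},\dots,g_{im})$. Fix $p\in[1,\infty]$, with conjugate exponent $p'$.

**Assumption 1.** The functions $f_0$ and $g_{ij}$ are convex on the whole space. Their gradients are Lipschitz with constants $L_0$ and $L_{ij}$, respectively.

**Assumption 2.** Problem (1) has an optimal primal-dual pair $(x^*,y^*)$ with $\|y^*\|_{p'}\le1$.

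A known multiplier bound $C$, as in [1], reduces to Assumption 2 on dividing $f_0$ by $C$.

A point $x\in\mathcal X$ is an *$\epsilon$-solution* if $f_0(x)-f_0(x^*)\le\epsilon$ and $\|[G(x)]_+\|_p\le\epsilon$. Define
$$\lambda_j=\sum_iL_{ij}\bar R_i^2,\qquad \Lambda=\|(\lambda_1,\dots,\lambda_m)\|_p.$$
We assume $0<\epsilon\le\Lambda$ and write
$$Q=\Lambda/\epsilon,\qquad\theta=\min\{p,\ln n\},\qquad\Psi=\min\{Q,\sqrt{\theta Q}\}.$$
For $p=2$, $\Lambda$ is at most the quantity $L_{\max}\bar R^2$ of [1].

An algorithm runs through a predetermined sequence of operations of two kinds.

- In a *query*, each agent plays any $x^i\in\mathbb R^{d_i}$ and observes $f_i(x)$ and $g_i(x^i)$ exactly.
- In an *exchange*, or communication step, each agent sends arbitrary messages to its neighbors.

At the end, each agent outputs its own block. Its decisions are measurable functions of its own history and of a shared random seed. The graph, the action sets and the smoothness constants are public. Computation is free.

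The next assumption is used only for the lower bounds.

**Assumption 3.** $Q\ge10^5$, $k\ge Q^6\ln n$ and $n\ge\max\{n_*,\ln^4k\}$, where $n_*$ is a sufficiently large absolute constant.

## 3 Hard Instance Design

Let Assumption 3 hold. Every $f_i$ is zero and every $\mathcal X_i$ is the unit ball of $\mathbb R^k$. Set
$$E=10^{-5}Q,\qquad K=\Big\lfloor\min\Big\{p,\,E,\,\frac{\ln n}{13}\Big\}\Big\rfloor,\qquad N=\big\lfloor\sqrt{E/K}\big\rfloor,\qquad H=KN,$$
$$\alpha=\frac1{\sqrt{N+2}},\quad\delta=\frac\alpha{100H},\quad A=nk^{11},\quad r=\lceil16\ln A\rceil,\quad k_0=\lceil16\delta^{-4}\ln A\rceil.$$
The construction has three ingredients. Lemmas 1–3 show that all the objects below exist.

**1. Keys and pairs of agents.** A *key* is an element $a\in[A]=\{1,\dots,A\}$. It has a unit vector $v_a\in\mathbb R^{k_0}$ and a word $\chi(a)\in\{0,1\}^r$. For $a\ne a'$,
$$|\langle v_a,v_{a'}\rangle|\le\delta^2/2,\qquad \#\{h:\chi_h(a)\ne\chi_h(a')\}\ge r/4. \tag{2}$$
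Split $\mathbb R^k$ orthogonally into $2K$ copies of $\mathbb R^{k_0}$, indexed by $(s,\pm)$ with $s\in[K]$, and a remaining subspace $W$. Let $e_s^\pm(a)$ be $v_a$ placed in copy $(s,\pm)$. A *key sequence* is an element $\sigma\in[A]^K$, with the convention $\sigma_0=1$.

Choose two sets of $r2^K$ nodes at distance $\Delta\ge\max\{1,\bar b/8\}$ from each other. Call their members *odd* and *even* agents, respectively. Form odd-even pairs labeled by $\iota=(h,\tau)\in[r]\times\{0,1\}^K$. A pair *matches* $\sigma$ if $\tau_s=\chi_h(\sigma_s)$ for all $s$. Exactly $r$ pairs match each $\sigma$.

**2. A hidden chain in $K$ stages.** An instance is specified by a secret key sequence $\sigma^*$ and, for each pair $\iota$, orthonormal vectors $u^\iota_{s,l}\in W$ with $s\in[K]$ and $l\in[N]$. Extend this orthonormal family by
$$u^\iota_{s,0}=e_s^-(\sigma^*_{s-1}),\qquad u^\iota_{s,N+1}=e_s^+(\sigma^*_s).$$
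For $l\in[N+1]$, *link* $(s,l)$ is the inequality
$$\langle u^\iota_{s,l-1}-u^\iota_{s,l},\,y\rangle\le2\delta.$$
It belongs to the agent of the pair that has the parity of $l$. Let $\mathcal C_i$ be the unit ball intersected with all links of agent $i$. Each paired agent has one private constraint,
$$\tfrac L2\operatorname{dist}(x^i,\mathcal C_i)^2\le0,\qquad L=\Lambda\,(2r2^K)^{-1/p}. \tag{3}$$
This function is convex and $L$-smooth, with gradient $L(x^i-\operatorname{proj}_{\mathcal C_i}x^i)$.

**3. Public affine coupling.** For each pair $\{i,i'\}$ and each coordinate $c\in[k]$, impose
$$\pm\Lambda\sqrt k\,(x^i_c-x^{i'}_c)\le0. \tag{4}$$
For a key sequence $\sigma$, let
$$\phi_\sigma=\sum_{s=1}^K\big(e_s^-(\sigma_{s-1})-e_s^+(\sigma_s)\big).$$
Let $\Phi_\sigma(x)$ be the average of $\langle\phi_\sigma,x^i\rangle$ over the odd agents of the $r$ pairs that match $\sigma$. Impose
$$\Lambda\big(\alpha/5-\Phi_\sigma(x)-\Phi_{\sigma'}(x)\big)\le0\qquad\text{for all }\sigma\ne\sigma'. \tag{5}$$

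Constraints (4) and (5) are affine, so they are separable and have zero curvature. They are the same in every instance. There are $2r2^K$ constraints (3), so the curvature parameter is exactly $\Lambda$. The total number of constraints is at most $n(k+1)+A^{2K}=(nk)^{O(\theta)}$.

The mechanism is as follows. In a classical chain of length $H$, a unit-norm solution has amplitude $H^{-1/2}$ in each direction, and the unavoidable error is of order $1/H^2$. Here each agent's feasible action fills at most one stage, so the amplitude is larger by a factor of order $\sqrt K$. The pairs matching $\sigma^*$ nevertheless collect errors from all $K$ stages. The unavoidable error becomes of order $K/H^2$.

**Remark 1.** The chain goes back to Nesterov [5], and random thresholded links appear in [13]. Placing alternate links at distant nodes follows [14]. For value queries, we will choose each new direction orthogonal to a whole batch of queries, as in [11]. The stages, the matching rule and the coupling (5) are what produce the dependence on $n$.

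## 4 Algorithm Design

We minimize $F=f_0+2\|[G]_+\|_p$ by combining two ingredients.

**1. Accelerated linearization on two time scales.** We use an accelerated prox-linear scheme [5–7] with $J$ epochs of $M$ iterations each. The constraints are linearized at every iteration. The objective is linearized once per epoch, as in gradient sliding [15].

**2. Multiplicative weights on the agents.** The agents share a fixed total proximal weight, which shifts toward those that have moved the most. The update is Hedge [16]. Movement-dependent step sizes appear in [17], and dual-weighted quadratic regularizers were used for bilinear problems on boxes in [18]. The initial weights are
$$\pi_i=\frac1n\quad\text{if }p\ge\ln n,\qquad\quad \pi_i=\frac{\sum_j\lambda_j^{p-1}L_{ij}\bar R_i^2}{\Lambda^p}\quad\text{otherwise}.$$
In both cases they sum to one.

Write $T=JM$, $\Gamma_t=t(t+1)/2$, $I_e=\{(e-1)M+1,\dots,eM\}$ and $\beta_e=\sum_{t\in I_e}t$.

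> **Algorithm 1** (parameters $J$, $M$, $\mu$)
>
> Choose $z_0=\hat z_0=\bar x_0\in\mathcal X$ and set $V_{0,i}=0$. For $e=1,\dots,J$:
>
> 1. Let $\hat f_e$ be the linearization of $f_0$ at $(\Gamma_{(e-1)M}\bar x_{(e-1)M}+\beta_e\hat z_{e-1})/\Gamma_{eM}$.
> 2. For $t\in I_e$:
>    - Let $\hat G_t$ be the linearization of $G$ at $(\Gamma_{t-1}\bar x_{t-1}+tz_{t-1})/\Gamma_t$, and put $\hat F_t=\hat f_e+2\|[\hat G_t]_+\|_p$.
>    - Let $w_t$ be the probability vector with $w_{t,i}\propto\pi_i\exp(V_{t-1,i}/16)$.
>    - Let $z_t$ minimize, over $z\in\mathcal X$,
>    $$t\hat F_t(z)+\frac{tL_0M^2}{\beta_e}\|z-\hat z_{e-1}\|^2+\mu\sum_iw_{t,i}\frac{\|z^i-z^i_{t-1}\|^2}{\bar R_i^2}.$$
>    - Set $q_{t,i}=\|z^i_t-z^i_{t-1}\|^2/\bar R_i^2$, $V_{t,i}=V_{t-1,i}+q_{t,i}$ and $\bar x_t=(\Gamma_{t-1}\bar x_{t-1}+tz_t)/\Gamma_t$.
> 3. Set $\hat z_e=\beta_e^{-1}\sum_{t\in I_e}tz_t$.
>
> Return $\bar x_T$.

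Linearizations are computed by forward differences. This takes $k+1$ queries for $G$, since all agents probe simultaneously, and $d+1$ queries for $f_0$. The measurements are then flooded through the network in $D$ exchanges, and every agent runs an identical copy of the algorithm.

## 5 Complexity Analysis

We now state the results. Their proofs are in the Supplementary Materials.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let Assumption 3 hold, let $p\in[1,\infty]$, and let the graph be any connected graph on $n$ nodes. The instances of Section 3 satisfy Assumptions 1 and 2. If an algorithm returns an $\epsilon$-solution with probability at least $1/2$ on each of them, then:*

*(a) if it is deterministic, it makes at least $ck\Psi$ queries;*

*(b) it makes at least $c\Psi$ queries;*

*(c) if it makes at most $k^{10}$ queries, it makes at least $c\bar b\Psi$ exchanges.*

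*Parts (b) and (c) remain true if each query also reveals the Jacobian of $g_i$ to agent $i$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold. Set*
$$J=1+\Big\lfloor\sqrt{32L_0\bar R^2/\epsilon}\Big\rfloor,\qquad M=\lceil64\Psi/J\rceil,$$
*and take $\mu=4\Lambda$ if $\theta\le Q$ and $\mu=0$ otherwise. With a sufficiently small difference step, determined by the public data and $\epsilon$, Algorithm 1 returns an $\epsilon$-solution using*
$$O(k\Psi+dJ)\ \text{queries}\qquad\text{and}\qquad O\big(D(\Psi+J)\big)\ \text{exchanges}.$$
*If each $f_i$ depends only on $x^i$, then $d$ can be replaced by $k$.*

**Corollary 1.** *Under Assumptions 1–3, the deterministic query complexity of problem (1) with all $f_i$ equal to zero is $\Theta(k\Psi)$. If also $D=O(\bar b)$, the optimal number of exchanges among randomized algorithms making at most $k^{10}$ queries is $\Theta(\bar b\Psi)$.*

The condition $D=O(\bar b)$ holds for paths, grids and all vertex-transitive graphs. Compared with [1], the exponent of $1/\epsilon$ drops from $2$ to $1/2$ and the spectral gap disappears. The factor $\bar b$ can be removed from the query count, but Theorem 1(c) shows that it remains in the communication count.

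**Remark 2.** The problem class is normalized by curvature alone. Theorem 2 does not depend on $m$ or on the Lipschitz constants of the constraints, and both are large in the hard instances.

**Remark 3.** We do not prove part (a) for randomized algorithms. For fixed $p$, including $p=2$, a randomized bound of that order follows from [12, Theorem 2.1]. That theorem concerns $\Lambda$-smooth convex functions $f$ on $\mathbb R^k$ with a minimizer in the unit ball. It shows that accuracy $\epsilon\le\Lambda/32$, with success probability $2/3$, requires $\Omega(k\min\{k,\sqrt Q\})$ values. One applies it to the problem of minimizing $t\in[-\Lambda,\Lambda]$ subject to $f(x^1)-f(0)-t\le0$. Whether randomization can save part of the factor $\sqrt\theta$ in (a) remains open.

## 6 Conclusion

For large local dimension and sufficiently many agents, we determined the deterministic query cost of smooth coupled constraints up to absolute constants. We also determined their randomized communication cost, under a polynomial query budget, on graphs with $D=O(\bar b)$. Remaining questions include randomized value queries for growing $p$, short messages and noisy feedback.

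## 7 Supplementary Materials

### 7.1 Some Auxiliary Lemmas

We use the spherical cap bound [19]. If $u$ is uniform on the unit sphere of a subspace of dimension $k'$ and $\|y\|\le1$, then
$$\mathbb P\big(|\langle u,y\rangle|>\gamma\big)\le2\exp(-k'\gamma^2/2). \tag{6}$$

**Lemma 1.** *Vectors and words satisfying (2) exist.*

*Proof.* Choose them independently and uniformly. By (6), two given vectors fail with probability at most $2\exp(-k_0\delta^4/8)\le2A^{-2}$. By Hoeffding's inequality, two given words fail with probability at most $\exp(-r/8)\le A^{-2}$. Apply a union bound over the $\binom A2$ pairs, separately for vectors and for words. ∎

**Lemma 2.** *Every connected graph on $n\ge64$ nodes has two sets, each of at least $n_0=\lfloor n^{1/3}/4\rfloor$ nodes, at distance at least $\max\{1,\bar b/8\}$.*

*Proof.* If $D\ge4n_0$, take the first and last $n_0$ nodes of a shortest path of length $D$. Their distance is at least $D/2\ge\bar b/2$. So assume $D<4n_0$.

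Suppose every ball of radius $\bar b/8$ has fewer than $n_0$ nodes. Take any $n_0$ nodes as the first set. At least $n-n_0^2\ge n_0$ nodes are farther than $\bar b/8$ from all of them.

Otherwise, take as the first set a ball of radius $\bar b/8$ with at least $n_0$ nodes. As the second set, take the nodes farther than $\bar b/4$ from its center. If there were fewer than $n_0$ of these, then
$$\bar b^2\le\frac{\bar b^2}4+\frac{2n_0D^2}n<\frac{\bar b^2}4+\frac12.$$
This contradicts $\bar b^2\ge1-1/n\ge2/3$. ∎

**Lemma 3.** *Under Assumption 3, the following hold.*

*(i) $1\le K\le\theta$, $N\ge1$, $H=\Omega(\Psi)$ and $H/Q\le3\cdot10^{-5}\alpha^2$.*

*(ii) $r2^K\le n_0$.*

*(iii) $48H\delta^{-2}\le k$ and $4Kk_0\le k$. In particular, $\dim W\ge k/2$.*

*Proof.* (i) We may assume $\ln n\ge13$. Then $1\le K\le\min\{\theta,E\}$ and $K\ge\min\{\theta,E\}/26$. Hence $N\ge1$ and $H\ge\frac12\sqrt{KE}=\Omega(\Psi)$. The last claim follows from $HN\le E$ and $1/N\le3\alpha^2$.

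(ii) Since $\ln k\le n^{1/4}$, we have $r=O(n^{1/4})$. Also $2^K\le n^{1/13}$, and $\frac14+\frac1{13}<\frac13$.

(iii) We have $H\le E$ and $\delta^{-2}\le3\cdot10^4K^2N^3\le3\cdot10^4E^2$. Thus $48H\delta^{-2}\le Q^3\le k$, and
$$4Kk_0\le68K\delta^{-4}\ln A\le10^{-14}Q^5(\ln n+11\ln k).$$
This is at most $k$, because $Q^5\ln n\le k$, $Q^5\le k^{5/6}$ and $\ln k\le6k^{1/6}$. ∎

### 7.2 A Critical Lemma for the Lower Bounds

**Lemma 4.** *Every instance is feasible. No point is an $\epsilon$-solution of two instances with different secret key sequences.*

*Proof.* **Feasibility.** A pair matching $\sigma^*$ plays zero, as do all unpaired agents. For any other pair $\iota=(h,\tau)$, let $s$ be the first index with $\tau_s\ne\chi_h(\sigma_s^*)$. Both its agents play the unit vector
$$\alpha\sum_{l=0}^{N+1}u^\iota_{s,l}.$$
Call the joint action $x^*$. The left side of every link vanishes, so (3) holds. Clearly (4) holds, and $\Phi_{\sigma^*}(x^*)=0$.

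Now fix $\sigma\ne\sigma^*$ and a pair $(h,\tau)$ matching $\sigma$. The pair either plays zero or fills a stage $s$ with $\sigma_s\ne\sigma_s^*$. In the latter case, (2) gives
$$\langle\phi_\sigma,x^{*i}\rangle=\alpha\big(\langle v_{\sigma_{s-1}},v_{\sigma^*_{s-1}}\rangle-\langle v_{\sigma_s},v_{\sigma^*_s}\rangle\big)\ge\alpha\big(\mathbf 1[\sigma_{s-1}=\sigma^*_{s-1}]-\delta^2\big).$$
Let $s_0$ be the first index at which $\sigma$ and $\sigma^*$ differ. For at least $r/4$ values of $h$, the filled stage is $s_0$, and then the indicator equals one. Therefore
$$\Phi_\sigma(x^*)\ge\alpha(1/4-\delta^2)\ge\alpha/5.$$
Of any two distinct sequences, at least one differs from $\sigma^*$. So (5) holds.

**Identification.** Let $x$ be an $\epsilon$-solution of an instance with secret $\sigma^*$. Consider a pair matching $\sigma^*$, with odd agent $i$ and even agent $i'$. By (4), $\|x^i-x^{i'}\|\le1/Q$.

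By telescoping, $\phi_{\sigma^*}$ is the sum of the normals of all links of this pair. The normals of one parity are mutually orthogonal, have length $\sqrt2$, and number at most $H$. Their sum therefore has norm at most $\sqrt{2H}$. Its inner product with any point of the corresponding set $\mathcal C_i$ or $\mathcal C_{i'}$ is at most $2H\delta$. Hence
$$\langle\phi_{\sigma^*},x^i\rangle\le4H\delta+\sqrt{2H}\,\big(\operatorname{dist}(x^i,\mathcal C_i)+\operatorname{dist}(x^{i'},\mathcal C_{i'})+1/Q\big). \tag{7}$$

Let $\bar\gamma$ be the average of $\operatorname{dist}(x^i,\mathcal C_i)$ over the $2r$ agents in pairs matching $\sigma^*$. The power mean inequality, applied to their constraints (3), gives $\frac L2\bar\gamma^2\le(2r)^{-1/p}\epsilon$. Since $K\le p$,
$$\bar\gamma^2\le2\cdot2^{K/p}/Q\le4/Q.$$
Averaging (7) and using Lemma 3(i), we obtain
$$\Phi_{\sigma^*}(x)\le4H\delta+5\sqrt{2H/Q}\le0.04\alpha+0.04\alpha.$$

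If $x$ also solved an instance with secret $\sigma'\ne\sigma^*$, then $\Phi_{\sigma^*}(x)+\Phi_{\sigma'}(x)\le0.16\alpha$. But (5) forces this sum to be at least $\alpha/5-1/Q\ge0.19\alpha$. ∎

Since the objective is zero, feasibility gives Assumption 2 with $y^*=0$.

### 7.3 Building Blocks for the Query and Communication Bounds

We simulate an algorithm while drawing the instance. The run is divided into $H$ consecutive *phases* $(s,l)\in[K]\times[N]$, in lexicographic order.

In phase $(s,l)$, the links up to and including $(s,l)$ are *open*, and the others are *closed*. Queries are answered with $\mathcal C_i$ replaced by $\mathcal C_i^{s,l}$, the unit ball cut by the open links of agent $i$. In each pair, the owner of link $(s,l)$ is *active* and the other agent is *passive*. The set of a passive agent does not involve $u^\iota_{s,l}$.

Call a simulation *admissible* if it makes at most $k^{10}$ queries and has the following properties.

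1. The vectors $u^\iota_{s,l}$ are drawn in phase $(s,l)$, at a moment when all earlier phases and all passive queries of this phase are already determined. Given the past, each is uniform on the unit sphere of a subspace of $W$ that has dimension at least $k/8$ and is orthogonal to the pair's earlier vectors.
2. The key $\sigma_s^*$ is drawn uniformly and independently at the very end of phase $(s,N)$.
3. The output is determined before $\sigma_K^*$ is drawn.

**Lemma 5.** *In an admissible simulation, with probability at least $3/4$, all simulated values and gradients agree with the final instance and the output is not an $\epsilon$-solution of it.*

*Proof.* Consider a query of a paired agent $i$ in phase $(s,l)$. Let $y$ be its projection onto $\mathcal C_i^{s,l}$, so that $\|y\|\le1$.

Every vector occurring in a closed link of agent $i$ is drawn after $y$ is determined. Indeed, closed links involve only $u^\iota_{s,l}$, vectors of later phases, and the keys $\sigma_s^*,\dots,\sigma_K^*$. The only closed link involving $u^\iota_{s,l}$ is $(s,l+1)$. It belongs to the passive agent, whose $y$ is determined before $u^\iota_{s,l}$ is drawn.

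Let $u$ be one of these at most $3H$ vectors. If $u\in W$, then (6) and $k\ge k_0$ give
$$\mathbb P\big(|\langle u,y\rangle|>\delta\big)\le2\exp(-k\delta^2/16)\le2/A.$$
Suppose instead that $u$ is a key vector, and that $\nu\ge1$ values of the key give $|\langle u,y\rangle|>\delta$. Summing these vectors with suitable signs and using (2) yields $\nu^2\delta^2<\nu+\nu^2\delta^2/2$. Thus $\nu<2/\delta^2$, and the probability is at most $2/(\delta^2A)$.

By a union bound over agents, queries and vectors, all these inner products are at most $\delta$ in absolute value, except with probability
$$nk^{10}\cdot3H\cdot\frac2{\delta^2A}=\frac{6H}{\delta^2k}\le\frac18.$$
Outside this event, each $y$ satisfies its agent's closed links, so $y\in\mathcal C_i\subseteq\mathcal C_i^{s,l}$. Then $y$ is also the projection of the query onto $\mathcal C_i$. The simulated value and gradient are therefore correct.

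Finally, condition on everything except $\sigma_K^*$. By Lemma 4, at most one of its $A$ values makes the output an $\epsilon$-solution. This has probability at most $1/A\le1/8$. ∎

**Proof of Theorem 1.** By Lemma 3(i), it suffices to prove the bounds with $H$ in place of $\Psi$.

*(a)* Suppose a deterministic algorithm makes at most $H\lfloor k/4\rfloor\le k^{10}$ queries. Give each phase at most $\lfloor k/4\rfloor$ consecutive queries.

Let $x$ be a query of an active agent $i$. The number $\operatorname{dist}(x,\mathcal C_i^{s,l})$ is the same for every choice of the unit vector $u^\iota_{s,l}\in W$ orthogonal to $x$ and to the pair's earlier vectors. To see this, take two such choices $u\ne u'$. The reflection in $(u-u')^\perp$ swaps them. It fixes $x$, the earlier vectors and all key vectors, and it preserves the ball.

Answer each such query using this common distance. After the last query of the phase, draw $u^\iota_{s,l}$ uniformly among the unit vectors of $W$ orthogonal to the pair's earlier vectors and to its active agent's queries in this phase. The available dimension is at least $k/2-H-k/4\ge k/8$. The answers already given are then exactly those of $\mathcal C_i^{s,l}$.

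This simulation is admissible. By Lemma 5, some outcome is an instance on which the algorithm's actual run fails.

*(b)* Suppose there are at most $H$ queries, and give each phase at most one. Draw $u^\iota_{s,l}$ at the start of its phase, uniformly among the unit vectors of $W$ orthogonal to the pair's earlier vectors. The query of this phase is determined by the seed and the earlier answers, so the simulation is admissible.

The instance drawn in this way is independent of the seed. By Lemma 5 and averaging, the algorithm fails with probability at least $3/4$ on some fixed instance.

*(c)* Suppose there are fewer than $H\Delta$ exchanges. Assign a query to the $t$-th phase if the number of exchanges preceding it lies between $(t-1)\Delta$ and $t\Delta-1$. Draw the vectors as in (b).

Active and passive agents are at distance at least $\Delta$, while any two queries of one phase are separated by at most $\Delta-1$ exchanges. So no answer given to an active agent in a phase can influence a passive query of that phase. All other answers in the phase come from functions fixed before it began. Hence the passive queries are determined by the seed and the earlier draws.

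The output does not depend on $\sigma_K^*$, which enters no simulated answer. The simulation is admissible, and we conclude as in (b). Thus at least $H\Delta\ge H\bar b/8$ exchanges are needed.

In (b) and (c), the simulated functions are fully defined when they are queried. The arguments therefore also cover Jacobian feedback. ∎

### 7.4 Bounds for the Convergence Rate of Algorithm 1

For $V\in\mathbb R^n_+$, define
$$\mathcal E(V)=\Big\|\Big(\sum_iL_{ij}\bar R_i^2V_i\Big)_{j}\Big\|_p,\qquad Z(V)=\sum_i\pi_i\exp(V_i/16)\ge1.$$

**Lemma 6.** $\mathcal E(V)\le16\Lambda\,(\theta+\ln Z(V))$.

*Proof.* If $p\ge\ln n$, use $\mathcal E(V)\le\Lambda\max_iV_i$ and $\max_iV_i\le16(\ln n+\ln Z(V))$.

Otherwise, Jensen's inequality in each constraint gives
$$\mathcal E(V)^p\le\sum_j\lambda_j^{p-1}\sum_iL_{ij}\bar R_i^2V_i^p=\Lambda^p\sum_i\pi_iV_i^p.$$
Put $U_i=V_i/16-\ln Z(V)$, so that $\sum_i\pi_i\exp(U_i)=1$. Since $[U]_+^p\le p^p\exp(U)$, we have $(\sum_i\pi_i[U_i]_+^p)^{1/p}\le p$. Minkowski's inequality, applied to $V_i/16\le\ln Z(V)+[U_i]_+$, gives the claim. ∎

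**Lemma 7.** *Let $S=\sum_{t=1}^T\langle w_t,q_t\rangle$ and $P_{t,i}=\|z_t^i-x^{*i}\|^2/\bar R_i^2$. Then*
$$\ln Z(V_T)\le\frac S{14},\qquad\sum_{t=1}^T\sum_iw_{t,i}\,(P_{t-1,i}-P_{t,i}-q_{t,i})\le4-\frac{5S}7.$$

*Proof.* Both $q_{t,i}$ and $P_{t,i}$ lie in $[0,4]$, and $\exp(q/16)\le1+q/14$ on this interval. Hence
$$1\le Z(V_t)/Z(V_{t-1})\le1+\langle w_t,q_t\rangle/14,$$
which proves the first claim. The same estimates give $w_{t+1,i}-w_{t,i}\le w_{t,i}q_{t,i}/14$. Summation by parts then yields
$$\sum_{t,i}w_{t,i}(P_{t-1,i}-P_{t,i})\le4+4S/14.$$
Subtracting $S$ proves the second claim. ∎

**Proof of Theorem 2.** Let $\hat f_e$, $\hat G_t$ and $\hat F_t$ denote the exact models. With difference step $\eta$, the model actually used differs from $\hat F_t$ on $\mathcal X$ by at most
$$\zeta=\eta\Big(L_0\sqrt d\,\bar R+2\sqrt k\,\Big\|\Big(\sum_iL_{ij}\bar R_i\Big)_j\Big\|_p\Big).$$
Choose $\eta$ so that $\zeta\le\epsilon/4$.

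The point $\bar x_t$ differs from the linearization point of $\hat G_t$ by $t(z_t-z_{t-1})/\Gamma_t$. Smoothness, convexity and $t^2\le2\Gamma_t$ give, for each $j$,
$$\Gamma_tG_j(\bar x_t)\le\Gamma_{t-1}G_j(\bar x_{t-1})+t\hat G_{t,j}(z_t)+\sum_iL_{ij}\bar R_i^2q_{t,i}.$$
Similarly, since $\beta_e^2\le2M^2\Gamma_{eM}$,
$$\Gamma_{eM}f_0(\bar x_{eM})\le\Gamma_{(e-1)M}f_0(\bar x_{(e-1)M})+\sum_{t\in I_e}t\hat f_e(z_t)+L_0M^2\|\hat z_e-\hat z_{e-1}\|^2.$$
The map $\|[\cdot]_+\|_p$ is monotone and sublinear. Summing these inequalities therefore gives
$$\Gamma_TF(\bar x_T)\le\sum_tt\hat F_t(z_t)+L_0M^2\sum_e\|\hat z_e-\hat z_{e-1}\|^2+2\mathcal E(V_T). \tag{8}$$

By convexity and feasibility of $x^*$, we have $\hat F_t(x^*)\le f_0(x^*)$. The optimality condition for $z_t$, tested at $x^*$, gives for $t\in I_e$
$$\begin{aligned}t\hat F_t(z_t)\le{}&t\big(f_0(x^*)+2\zeta\big)+\mu\sum_iw_{t,i}(P_{t-1,i}-P_{t,i}-q_{t,i})\\&+\frac{tL_0M^2}{\beta_e}\Big(\|x^*-\hat z_{e-1}\|^2-\|x^*-z_t\|^2-\|z_t-\hat z_{e-1}\|^2\Big).\end{aligned}$$
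Apply Jensen's inequality within each epoch and telescope over the epochs. The terms on the second line then sum to at most
$$4L_0M^2\bar R^2-L_0M^2\sum_e\|\hat z_e-\hat z_{e-1}\|^2.$$
Substituting into (8) and applying Lemma 7, we obtain
$$\Gamma_T\big(F(\bar x_T)-f_0(x^*)-2\zeta\big)\le4L_0M^2\bar R^2+\mu\Big(4-\frac{5S}7\Big)+2\mathcal E(V_T). \tag{9}$$

If $\mu=4\Lambda$, Lemmas 6 and 7 bound the last two terms of (9) by
$$16\Lambda-\tfrac{20}7\Lambda S+32\Lambda\theta+\tfrac{16}7\Lambda S\le48\Lambda\theta.$$
If $\mu=0$, they are at most $8\Lambda T$, because $V_{T,i}\le4T$. Since $\Gamma_T\ge T^2/2$,
$$F(\bar x_T)-f_0(x^*)\le\frac\epsilon2+\frac{8L_0\bar R^2}{J^2}+\begin{cases}96\theta\Lambda/T^2,&\mu=4\Lambda,\\16\Lambda/T,&\mu=0.\end{cases}$$
By the choices of $J$ and $\mu$, and since $T\ge64\Psi$, the right side is at most $\epsilon$.

This bounds the objective gap by $\epsilon$. Assumption 2 gives $f_0(\bar x_T)-f_0(x^*)\ge-\|[G(\bar x_T)]_+\|_p$, so the violation is also at most $\epsilon$.

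Finally, $T\le64\Psi+J$. The algorithm makes $(k+1)T+(d+1)J$ queries and $D(T+J)$ exchanges. If each $f_i$ depends only on $x^i$, the agents can probe the objective simultaneously, and $d+1$ becomes $k+1$. ∎
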